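\documentclass[english]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{\large\sc Universal $1/3$-H\"older Regularity Away from Zero for Limit Spectra of Sample Covariance Matrices of Centered Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mathbf X$ be an $n\times p$ Gaussian matrix with mean zero and an arbitrary covariance among its $np$ entries, and let $T$ be any Hermitian matrix of weights. Random matrix theory associates to $\mathbf X^*T\mathbf X$ a deterministic spectral distribution $F$, through a matrix version of the Marchenko--Pastur equation. We prove that $F$ has a density $f$ away from zero, and that with $\gamma=p/n$,
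\[
|f(x)-f(y)|\le 700\,(1+1/\gamma)^{2/3}\,x^{-4/3}\,|x-y|^{1/3},\qquad 0<x<y.
\]
The bound does not depend on the covariance, the weights or the dimension. It therefore holds for all weak limits of such laws with $p/n\to\gamma\in(0,\infty)$. The exponent $1/3$ is optimal, as is the order of the constant when $\gamma\to0$. It also follows that every centered matrix-valued semicircular element has a density which is $1/3$-H\"older away from zero, with an absolute constant. Earlier uniform estimates for the matrix equation required the covariance to be bounded above and below.

As an application, we give an adaptive method that computes any of these densities on $|x|\ge1$ to uniform accuracy $\varepsilon$. It uses $O_\gamma(\varepsilon^{-1}\log^2(1/\varepsilon))$ exact evaluations of the Stieltjes transform and its derivative, and it does not need to find the support.
\end{abstract}

\section{Introduction}

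Many procedures in multivariate statistics are functions of the eigenvalues of a sample covariance matrix. When the dimension $p$ is comparable to the sample size $n$, these eigenvalues follow a deterministic distribution $F$, and a statistician who wants to calibrate such a procedure must be able to compute $F$. What the theory supplies is an equation for the Stieltjes transform
\[
m(z)=\int\frac{dF(t)}{t-z},\qquad z\in\CC^+=\{z:\Im z>0\}.
\]
The usual practice is to solve it at points $x+i\eta$ on a grid, and to report $\Im m(x+i\eta)/\pi$ as the density. This raises two questions: how small must $\eta$ be, and how fine must the grid be? Both answers depend on a modulus of continuity for the density.

For independent and identically distributed samples, the equation is scalar and the density is continuous away from zero \cite{SC95}. Dobriban \cite{Dob15} built on this in the method \textsc{Spectrode}, which differentiates the equation and integrates the resulting ordinary differential equation (ODE). He proved uniform convergence for finitely supported population spectra. The proof passes through an unspecified modulus of continuity and does not give a rate.

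Data are often more complicated. Samples may come from different populations, some variances may vanish, and observations may be dependent. The scalar equation then becomes a matrix equation, called the Dyson equation. A detailed regularity theory for it was developed by Ajanki, Alt, Erd\H os and Kr\"uger \cite{AEK19a,AEK19b,AEK20,Alt17}. That theory assumes \emph{flatness} or \emph{uniform primitivity}: roughly, every part of the matrix must be coupled to every other part, with a strength bounded above and below. The constants depend on these bounds. Without them, centered models are known to have a locally bounded density away from zero \cite{AEK20}. To our knowledge, even the continuity of the limit density was not known in this generality.

We show that centered models need no such assumption. There is one modulus of continuity for all of them, depending only on the aspect ratio $p/n$ and on the distance to the origin. Its exponent, $1/3$, is already attained when two clusters of the classical limit spectrum touch. Thus, away from zero, no pattern of heterogeneity or correlation gives a worse H\"older exponent than a population with two distinct eigenvalues.

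The proof is an a priori estimate for the matrix form of the ODE behind \textsc{Spectrode}. The rest of the introduction gives two examples, lists the main points, and states the results.

\subsection{Two examples}

Suppose first that the samples are independent with mean zero, and that sample $j$ has covariance $\Sigma_j$. The Stieltjes transform for the sample covariance matrix is $m=p^{-1}\tr M_1$, where
\begin{equation}\label{eq:mixture}
M_1(z)=\Bigg(\frac1n\sum_{j=1}^n\frac{\Sigma_j}{1+n^{-1}\tr\{\Sigma_jM_1(z)\}}-zI_p\Bigg)^{-1}.
\end{equation}
Equal $\Sigma_j$ give the Marchenko--Pastur equation \cite{MP67}, and diagonal $\Sigma_j$ give a variance profile \cite{HLN07}. Our bounds hold for every choice of positive semidefinite $\Sigma_1,\dots,\Sigma_n$. These matrices need not commute. They may be singular, and their norms may differ by any factor.

Suppose next that the rows of the data matrix are consecutive observations of a centered Gaussian time series, stationary or not. The symmetrized lag-one autocovariance matrix is a weighted sample covariance matrix, whose weight matrix has entries $1/2$ next to the diagonal and zeros elsewhere. Here the samples are dependent and the weights are indefinite. The associated deterministic law obeys the same bounds, with the same constants.

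\subsection{Highlights}

All statements below concern centered models and nonzero $x$.
\begin{enumerate}
\item {\bf A universal modulus of continuity.} The density is $1/3$-H\"older, with a constant depending only on $p/n$ and $|x|$. There is no upper or lower bound on the covariance, and no assumption that the solution of the Dyson equation is bounded.

\item {\bf A universal monotonicity law.} After an explicit multiple of $1/x$ is subtracted, $\Re m(x)$ is nondecreasing on each half-line. White noise is an equality case.

\item {\bf Hermitian models.} The H\"older estimate holds for all matrix-valued semicircular elements with mean zero, independently of the size of the matrices (Section \ref{sec:herm}).

\item {\bf Computation with guarantees.} The error of the approximation $\Im m(x+i\eta)/\pi$ has an explicit bound. The monotonicity law also gives a step size rule for the ODE, whose number of steps does not depend on the covariance (Section \ref{sec:alg}).
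\end{enumerate}

\subsection{Properties of limit spectra}

\subsubsection{Background}

Any centered Gaussian $n\times p$ matrix can be written as $\mathbf X=\sum_{k=1}^r g_kB_k$. Here the $g_k$ are independent real standard normal variables, and $B_k\in\CC^{n\times p}$ are deterministic. We absorb the usual factor $n^{-1/2}$ into the $B_k$. Let $T$ be a Hermitian $n\times n$ matrix, so that $T=I_n$ gives the ordinary sample covariance matrix.

The deterministic equivalent of $\mathbf X^*T\mathbf X$ is obtained by replacing the $g_k$ with free standard semicircular variables $s_k$ in a tracial $C^*$-probability space $(\mathcal A,\tau)$. Thus we set
\begin{equation}\label{eq:model}
X=\sum_{k=1}^rB_k\otimes s_k,\qquad
m(z)=(p^{-1}\tr\otimes\tau)\big[(X^*(T\otimes1)X-z)^{-1}\big],
\end{equation}
and let $F$ be the probability distribution with Stieltjes transform $m$. Throughout, $\tr$ is the unnormalized trace. Conditions under which the eigenvalues of the random matrix follow $F$, also for non-Gaussian data, can be found in \cite{HLN07,MWY21,BBvH23}. Our results concern $F$ itself and do not use these conditions.

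By a \emph{limit spectrum with aspect ratio $\gamma\in(0,\infty)$} we mean a probability distribution that is a weak limit of laws of the form \eqref{eq:model}, along a sequence with $p/n\to\gamma$. Constant sequences are allowed, so each law \eqref{eq:model} is a limit spectrum. So is the generalized Marchenko--Pastur law of any population spectral distribution. We write
\[
\Lambda=(1+1/\gamma)^{2/3},\qquad c=\frac{1-\gamma}{2\gamma}.
\]

\subsubsection{Regularity of the density}

Every limit spectrum with aspect ratio $\gamma$ has a density $f$ on $\RR\setminus\{0\}$, with the following properties.
\begin{enumerate}
\item \emph{H\"older continuity:} if $x,y$ have the same sign and $0<|x|\le|y|$, then
\begin{equation}\label{eq:holder}
|f(x)-f(y)|\le700\,\Lambda\,|x|^{-4/3}|x-y|^{1/3}.
\end{equation}
\item \emph{Accuracy of Stieltjes inversion:} for $x\ne0$ and $\eta>0$,
\begin{equation}\label{eq:smooth}
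\big|f(x)-\pi^{-1}\Im m(x+i\eta)\big|\le300\,\Lambda\,|x|^{-4/3}\eta^{1/3}.
\end{equation}
\item \emph{Monotonicity:} the boundary values $m(x)$ exist for $x\neq0$, and
\begin{equation}\label{eq:mono}
x\mapsto\Re m(x)-c/x\quad\text{is nondecreasing on $(-\infty,0)$ and on $(0,\infty)$.}
\end{equation}
\end{enumerate}

These claims follow from Theorem \ref{thm:main}, which bounds $m'$ on the whole upper half-plane. We prove them in Section \ref{sec:theory}, where we also discuss their sharpness. Section \ref{sec:app} contains the applications, and Section \ref{sec:related} compares our results and methods with earlier work.

\section{Theoretical Results}\label{sec:theory}

\subsection{Background}\label{sec:background}

For a square matrix $K$ we write $\Im K=(K-K^*)/(2i)$ and $|K|=(K^*K)^{1/2}$. The operator, Frobenius and trace norms are $\|K\|$, $\|K\|_2$ and $\|K\|_1$. We often use $\|KL\|_1\le\|K\|_2\|L\|_2$.

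Let $d=p+n$, and define
\[
A_k=\begin{pmatrix}0&B_k^*\\ B_k&0\end{pmatrix},\qquad \cS[K]=\sum_kA_kKA_k .
\]
For a block diagonal $d\times d$ matrix, subscripts $1$ and $2$ denote its blocks of sizes $p$ and $n$. The map $\cS$ preserves block diagonal matrices. On them, $\cS[K]_1$ depends only on $K_2$, and $\cS[K]_2$ only on $K_1$.

We need one standard fact from free probability; see \cite[Chapters 9 and 10]{MS17} and \cite{HRS07}.

\begin{lemma}{\bf The Dyson equation:}\label{lem:dyson}
Let $b\in\CC^{d\times d}$ have $\Im b\succ0$. Then the matrix $M=(\mathrm{id}\otimes\tau)[(\sum_kA_k\otimes s_k-b\otimes1)^{-1}]$ satisfies $\Im M\succ0$ and
\begin{equation}\label{eq:dyson}
-M^{-1}=b+\cS[M].
\end{equation}
\end{lemma}

Fix $\kappa>0$, and apply the lemma with
\[
b=\diag\big(zI_p,\ (T-i\kappa I_n)^{-1}\big),\qquad z\in\CC^+.
\]
Conjugation by $\diag(I_p,-I_n)$ fixes $b$ and changes the sign of each $A_k$. The families $(s_k)$ and $(-s_k)$ have the same distribution, so $M=M(z)$ is block diagonal. By the Schur complement formula,
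\[
M_1(z)=(\mathrm{id}\otimes\tau)\big[(X^*((T-i\kappa I_n)\otimes1)X-z)^{-1}\big].
\]
Put $m_\kappa=p^{-1}\tr M_1$. The resolvent identity gives $|m_\kappa(z)-m(z)|\le\kappa\|X\|^2/(\Im z)^2$. Hence $m_\kappa\to m$ and $m_\kappa'\to m'$ on $\CC^+$ as $\kappa\to0$. None of our bounds will depend on $\kappa$.

Replacing $B_k$ by $|z|^{-1/2}B_k$ and $z$ by $z/|z|$ leaves $zm(z)$ and $z^2m'(z)$ unchanged. In the lemmas below we therefore assume
\[
|z|=1,\qquad \eta=\Im z .
\]

\subsection{Our approach}\label{sec:approach}

Differentiating \eqref{eq:dyson} in $z$ gives the matrix form of the spectral ODE of \cite{Dob15}:
\begin{equation}\label{eq:ode}
M^{-1}M'M^{-1}-\cS[M']=\diag(I_p,0).
\end{equation}
The linear operator on the left can be arbitrarily badly conditioned, so we will not try to bound its inverse. We only need one trace of one solution.

It is convenient to work with $D=\diag(0,M_2)-zM'$. By \eqref{eq:dyson}, we have $\cS[\diag(0,M_2)]=\diag(-M_1^{-1}-zI_p,0)$. Together with \eqref{eq:ode}, this gives
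\begin{equation}\label{eq:D}
M^{-1}DM^{-1}-\cS[D]=M^{-1}.
\end{equation}

Next we pass to the balanced polar coordinates of \cite{AEK19b}. In each block, $(\Im M)^{-1/2}M(\Im M)^{-1/2}$ is a Hermitian matrix plus $iI$. We diagonalize it and factor out the moduli of its eigenvalues. The result is
\[
M=QUQ^*,
\]
where $Q$ is block diagonal and invertible, and $U$ is diagonal and unitary with $V=\Im U\succ0$. Define
\[
C_k=Q^*A_kQ,\quad \cF[K]=\sum_kC_kKC_k,\quad \beta=Q^*bQ,\quad \Gamma=\Im\beta,\quad N=Q_1^*Q_1,
\]
\[
Y=Q^{-1}D(Q^*)^{-1},\qquad Z=U^*YU^*.
\]
The $C_k$ are Hermitian, and $\cF$ exchanges the two blocks as $\cS$ does. The matrices $\beta,\Gamma,Y,Z$ are block diagonal, with $\beta_1=zN$, $\Gamma_1=\eta N$ and $\Gamma\succ0$. Equation \eqref{eq:dyson}, its imaginary part, and \eqref{eq:D} become
\begin{equation}\label{eq:balanced}
\cF[U]=-U^*-\beta,\qquad \cF[V]=V-\Gamma,\qquad \cF[Y]=Z-U^*.
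\end{equation}

Let $u_j$ and $v_j$ be the diagonal entries of $U$ and $V$. On the first block we also define
\begin{equation}\label{eq:Omega}
\Omega_{jl}=\frac{N_{jl}}{v_j+v_l},\qquad P=V_1\Omega .
\end{equation}
Then $\Omega=\int_0^\infty e^{-tV_1}Ne^{-tV_1}dt\succeq0$ and $P+P^*=N$. Finally, set
\[
\Theta=\tr(U^*Y),\qquad E=2\Re\Theta .
\]
We call $E$ the energy. The next lemma expresses the quantities of interest in these coordinates.

\begin{lemma}{\bf Trace formulas:}\label{lem:trace}
We have
\[
p\,(1+zm_\kappa)=-\tr(U_1\cF[U]_1),\qquad p\,z^2m_\kappa'=-z\tr(NY_1)=\Theta-n .
\]
\end{lemma}

\begin{proof}
By definition, $pm_\kappa=\tr(NU_1)$ and $-zp\,m_\kappa'=\tr D_1=\tr(NY_1)$. Also $zN=-U_1^*-\cF[U]_1$ by \eqref{eq:balanced}. This gives the first formula. For the second, cyclicity of the trace and \eqref{eq:balanced} show that
\[
\tr(\cF[U]_1Y_1)=\tr(U_2\cF[Y]_2)=\tr(U_2^*Y_2)-n.
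\]
Adding $\tr(U_1^*Y_1)$ to both sides finishes the proof.
\end{proof}

The plan is to bound $\tr(NY_1)$ by a multiple of $E^{1/2}$. Since $E$ is itself controlled by $\tr(NY_1)$, this will close the argument. To see where the exponent comes from, suppose for a moment that $N$ and $Y$ are diagonal. Lemmas \ref{lem:energy} and \ref{lem:inter} below then say that
\[
\sum_{j\le p}\frac{N_{jj}|Y_{jj}|^2}{v_j}\le\frac E\eta,\qquad
\sum_{j\le p}N_{jj}v_j|Y_{jj}|\le\sqrt{8dE}.
\]
The first bound handles the indices with $v_j\le\delta$, and the second handles the others. The two contributions balance when $\delta$ is of order $\eta^{1/3}$. In general $N$, $V_1$ and $Y_1$ do not commute, and cutting at level $\delta$ creates a commutator term. Lemma \ref{lem:key} controls that term without any loss in the dimension.

\subsection{Regularity of the Stieltjes transform}

\begin{theorem}{\bf Universal bounds for $m$ and $m'$:}\label{thm:main}
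Let $m$ be the Stieltjes transform of a limit spectrum with aspect ratio $\gamma\in(0,\infty)$. For all $z\in\CC^+$:
\begin{enumerate}
\item $|1+zm(z)|\le\gamma^{-1/2}$.
\item $\Re\{z^2m'(z)\}\ge-(1-\gamma)/(2\gamma)$.
\item $|z^2m'(z)|\le300\,(1+1/\gamma)^{2/3}\,(|z|/\Im z)^{2/3}$.
\end{enumerate}
\end{theorem}

Claim 1 is a rectangular version of the $L^2$ bound in \cite{AEK19a,AEK20}, and is proved in the same way. The main result is claim 3. We prove the theorem in Section \ref{sec:proof}, after three lemmas.

\subsubsection{The energy identity}

Let $\mu$ be the probability measure $dt/\cosh(\pi t)$ on $\RR$. Its Fourier transform is
\begin{equation}\label{eq:fourier}
\int e^{i\lambda t}\,d\mu(t)=\frac1{\cosh(\lambda/2)}.
\end{equation}
For a matrix $K$ and real $t$, write
\[
K^{(t)}=V^{1/2+it}KV^{-1/2-it},\qquad K_{(t)}=V^{-1/2+it}KV^{1/2-it}.
\]
Put $a_k=C_k^{(t)}$, so that $a_k^*=(C_k)_{(t)}$, and define
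\[
e_k=Ya_k^*-a_kZ,\qquad \tilde e_k=Za_k^*-a_kY.
\]
These matrices depend on $t$, which we omit from the notation.

\begin{lemma}{\bf What the energy controls:}\label{lem:energy}
\begin{enumerate}
\item $\|\cF[K]\|_2\le\|K\|_2$ for all $K$, and $E\ge d$.
\item $\int\sum_k(\|e_k\|_2^2+\|\tilde e_k\|_2^2)\,d\mu(t)\le2E$.
\item Each of the following matrices has Frobenius norm at most $(E/\eta)^{1/2}$:
\[
\Omega^{1/2}Y_1,\quad Y_1\Omega^{1/2},\quad \Omega^{1/2}Z_1,\quad Z_1\Omega^{1/2},\quad N^{1/2}Y_1V_1^{-1/2},\quad V_1^{-1/2}Y_1N^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma_t=V^{-1/2+it}\Gamma V^{-1/2-it}\succeq0$. The middle equation in \eqref{eq:balanced} gives
\begin{equation}\label{eq:column}
\sum_ka_k^*a_k=I-\Gamma_t .
\end{equation}
Expanding the squares, we obtain for all $K,L$ and $t$
\begin{multline}\label{eq:squares}
\sum_k\|Ka_k^*-a_kL\|_2^2+\tr(K\Gamma_tK^*)+\tr(L^*\Gamma_tL)\\
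=\|K\|_2^2+\|L\|_2^2-2\Re\sum_k\tr(L^*a_k^*Ka_k^*).
\end{multline}
Taking adjoints also shows that
\begin{equation}\label{eq:flip}
\Re\tr(L^*a_k^*Ka_k^*)=\Re\tr(K^*a_kLa_k).
\end{equation}

We now average over $t$. The $(j,l)$ entry of $a_kKa_k+a_k^*Ka_k^*$ is
\[
\sum_{j',l'}(C_k)_{jj'}K_{j'l'}(C_k)_{l'l}\cdot2\cosh(\lambda/2)\,e^{i\lambda t},\qquad
\lambda=\log\frac{v_jv_{l'}}{v_{j'}v_l}.
\]
By \eqref{eq:fourier}, it follows that $\int\sum_k(a_kKa_k+a_k^*Ka_k^*)\,d\mu=2\cF[K]$. In the same way, $\bar\Gamma=\int\Gamma_t\,d\mu\succeq0$ has entries $2\Gamma_{jl}/(v_j+v_l)$, so its first block is $2\eta\Omega$. Add \eqref{eq:squares} for the pairs $(K,L)$ and $(L,K)$, use \eqref{eq:flip}, and integrate:
\begin{multline}\label{eq:averaged}
\int\sum_k\big(\|Ka_k^*-a_kL\|_2^2+\|La_k^*-a_kK\|_2^2\big)\,d\mu
+\tr\{\bar\Gamma(K^*K+KK^*+L^*L+LL^*)\}\\
=2\|K\|_2^2+2\|L\|_2^2-4\Re\tr(L^*\cF[K]).
\end{multline}

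The left side is nonnegative. Choosing $L=\cF[K]$ shows that $\cF$ is a contraction. In particular $\|Z-U^*\|_2\le\|Y\|_2=\|Z\|_2$. Since $2\Re\tr(Z^*U^*)=E$, this says that $E\ge d$, and proves claim 1.

For $K=Y$ and $L=Z$, the right side of \eqref{eq:averaged} equals $4\Re\tr(Z^*U^*)=2E$. This proves claim 2 and the first four bounds of claim 3.

The last two bounds come from \eqref{eq:squares} at $t=0$. Take $K=V^{-1/2}YV^{1/2}$ and $L=U^*KU^*$. Then $\|K\|_2=\|L\|_2$, and
\[
\sum_ka_k^*Ka_k^*=V^{-1/2}\cF[Y]V^{1/2}=L-U^*.
\]
So the right side of \eqref{eq:squares} is $2\Re\tr(L^*U^*)=E$. The left side is at least
\[
\tr(K\Gamma_0K^*)\ge\eta\|V_1^{-1/2}Y_1N^{1/2}\|_2^2.
\]
Next take $L=V^{1/2}YV^{-1/2}$ and $K=U^*LU^*$. Now $\sum_ka_kLa_k=K-U^*$, so by \eqref{eq:flip} the right side is again $E$. The left side is at least $\tr(L^*\Gamma_0L)\ge\eta\|N^{1/2}Y_1V_1^{-1/2}\|_2^2$.
\end{proof}

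\subsubsection{Eliminating the covariance}

Claim 2 of Lemma \ref{lem:energy} lets us move $Y$ past one factor $a_k^*$, at a cost measured by the energy. If we do this twice, the two factors can be summed by the Dyson equation. The matrices $C_k$ then disappear from the estimate.

\begin{lemma}{\bf Approximate intertwining:}\label{lem:inter}
We have
\[
\|PZ_1-Y_1P^*\|_1\le\sqrt{8dE},\qquad \|PY_1-Z_1P^*\|_1\le\sqrt{8dE}.
\]
\end{lemma}

\begin{proof}
The matrices $U$ and $V$ commute. Hence the first equation in \eqref{eq:balanced} and its adjoint give
\begin{align*}
\sum_ka_kUa_k&=-U^*-\beta^{(t)},&\sum_ka_kU^*a_k&=-U-(\beta^*)^{(t)},\\
\sum_ka_k^*Ua_k^*&=-U^*-\beta_{(t)},&\sum_ka_k^*U^*a_k^*&=-U-(\beta^*)_{(t)}.
\end{align*}
Since $ZU=U^*Y$ and $UZ=YU^*$, the mixed terms cancel in the following sums:
\begin{align*}
\sum_k(e_kUa_k^*+a_kU^*e_k)&=Y\sum_ka_k^*Ua_k^*-\sum_ka_kU^*a_kZ=(\beta^*)^{(t)}Z-Y\beta_{(t)},\\
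\sum_k(\tilde e_kU^*a_k^*+a_kU\tilde e_k)&=Z\sum_ka_k^*U^*a_k^*-\sum_ka_kUa_kY=\beta^{(t)}Y-Z(\beta^*)_{(t)}.
\end{align*}
By \eqref{eq:column}, $\sum_k\|a_k\|_2^2\le d$. The Cauchy--Schwarz inequality and Lemma \ref{lem:energy} then show that the $\mu$-average of each left side has trace norm at most $2\sqrt{2dE}$.

Restrict to the first block, where $\beta=zN$. By \eqref{eq:fourier}, the averages of $N^{(t)}$ and $N_{(t)}$ are $2P$ and $2P^*$. Therefore
\[
\|\bar zPZ_1-zY_1P^*\|_1\le\sqrt{2dE},\qquad\|zPY_1-\bar zZ_1P^*\|_1\le\sqrt{2dE}.
\]

It remains to replace $\bar z$ by $z$. From $\Gamma\preceq V$ we get $\eta N_{jj}\le v_j\le1$, and so
\[
\|V_1\Omega^{1/2}\|_2^2=\frac12\sum_{j\le p}v_jN_{jj}\le\frac p{2\eta}.
\]
With claim 3 of Lemma \ref{lem:energy}, this bounds both $2\eta\|PZ_1\|_1$ and $2\eta\|Z_1P^*\|_1$ by $\sqrt{2pE}$. As $|z-\bar z|=2\eta$ and $|z|=1$, the lemma follows.
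\end{proof}

\subsubsection{A trace inequality}

The next lemma is a statement of linear algebra. We will apply it to the first blocks, and we drop the subscripts in its statement and proof.

\begin{lemma}{\bf Cutting at level $\delta$:}\label{lem:key}
Let $U$ be a diagonal unitary matrix with $V=\Im U\succ0$, and let $N\succeq0$. Let $\Omega$ solve $V\Omega+\Omega V=N$, and put $P=V\Omega$. Let $Y$ be any matrix of the same size, and put $Z=U^*YU^*$. Suppose that
\[
\|PZ-YP^*\|_1\le R,\qquad\|PY-ZP^*\|_1\le R,
\]
and that $\Omega^{1/2}Y$, $Y\Omega^{1/2}$, $\Omega^{1/2}Z$, $Z\Omega^{1/2}$, $N^{1/2}YV^{-1/2}$ and $V^{-1/2}YN^{1/2}$ have Frobenius norm at most $R_0$. Then for all $\delta\in(0,1]$,
\[
|\tr(NY)|\le3R/\delta+3R_0\sqrt{\delta\tr N}.
\]
\end{lemma}

\begin{proof}
Define
\[
J=R_0\sqrt{\delta\tr N},\qquad\Psi=\delta(\delta^2+V^2)^{-1/2},\qquad W=Y-Z,\qquad\cL(K)=PK+KP^*.
\]
The diagonal matrix $\Psi$ is our cutoff. It obeys
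\[
\|\Psi\|\le1,\qquad\|\Psi V\|\le\delta,\qquad\|\Psi V^{1/2}\|^2\le\delta/2.
\]
Subtracting the two hypotheses gives
\begin{equation}\label{eq:LW}
\|\cL(W)\|_1\le2R.
\end{equation}

\emph{Step 1: terms that contain the cutoff.} Let $\psi_j$ be the diagonal entries of $\Psi$. Then
\[
\|\Psi V\Omega^{1/2}\|_2^2=\frac12\sum_j\psi_j^2v_jN_{jj}\le\frac{\delta\tr N}4.
\]
Using the Frobenius norm hypotheses, we find
\begin{equation}\label{eq:cut1}
\|\Psi PZ\|_1,\ \|ZP^*\Psi\|_1\le J/2,\qquad\|NY\Psi\|_1,\ \|\Psi YN\|_1\le J.
\end{equation}
Since $P+P^*=N$, we can write
\[
P^*Y=NY-ZP^*-(PY-ZP^*),\qquad YP=YN-PZ+(PZ-YP^*).
\]
Hence
\begin{equation}\label{eq:cut2}
\|P^*Y\Psi\|_1,\ \|\Psi YP\|_1\le R+3J/2.
\end{equation}

\emph{Step 2: a second approximate solution of $\cL(K)=0$.} From $U-U^*=2iV$ we get two expressions for the same matrix:
\[
W+UWU=UYU-U^*YU^*=2i(VYU+ZUV)=2i(UYV+VUZ).
\]
Use the first expression when $P$ multiplies on the left, and the second when $P^*$ multiplies on the right. Because $PV=VP^*$, and $U,V,\Psi$ commute,
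\begin{multline*}
\frac1{2i}\Psi\cL(W+UWU)\Psi=\Psi V(P^*Y\Psi)U+(\Psi PZ)UV\Psi\\
+U(\Psi YP)V\Psi+\Psi VU(ZP^*\Psi).
\end{multline*}
By \eqref{eq:cut1} and \eqref{eq:cut2}, the right side has trace norm at most $\delta(2R+4J)$. Together with \eqref{eq:LW} and $\delta\le1$, this gives
\begin{equation}\label{eq:LUWU}
\|\Psi\cL(UWU)\Psi\|_1\le6R+8\delta J.
\end{equation}

\emph{Step 3: the cutoff preserves positivity.} Put $\tilde P=\Psi P\Psi^{-1}$, and write $\tilde K=\Psi K\Psi$ for $K=W$ or any other test matrix. Then $\Psi\cL(K)\Psi=\tilde P\tilde K+\tilde K\tilde P^*$. We have $\Psi^{-2}=I+V^2/\delta^2$ and $PV^2+V^2P^*=VNV$. Therefore
\[
N_\delta:=\tilde P+\tilde P^*=\Psi(N+\delta^{-2}VNV)\Psi=\xi_0\xi_0^*+\xi_1\xi_1^*,
\]
where $\xi_0=\Psi N^{1/2}$ and $\xi_1=\delta^{-1}\Psi VN^{1/2}$. In particular $N_\delta\succeq0$. Define
\[
\Phi(K)=\tr(N_\delta|K|)+\tr(N_\delta|K^*|).
\]
Take a polar decomposition $\tilde K=O|\tilde K|=|\tilde K^*|O$, with $O$ unitary. Then
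\[
\Re\tr\{O^*(\tilde P\tilde K+\tilde K\tilde P^*)\}=\Re\tr(\tilde P|\tilde K^*|)+\Re\tr(|\tilde K|\tilde P^*)=\tfrac12\Phi(\tilde K).
\]
Thus $\Phi(\tilde K)\le2\|\Psi\cL(K)\Psi\|_1$. Apply this to $W$ and to $UWU$. By \eqref{eq:LW} and \eqref{eq:LUWU},
\[
\Phi(\tilde W)+\Phi(U\tilde WU)\le16(R+\delta J).
\]
A unitary factor on the left of $K$ does not change $|K|$, and one on the right does not change $|K^*|$. So the four traces on the left can be regrouped, and we obtain
\begin{equation}\label{eq:Phi}
\Phi(\tilde WU)+\Phi(U\tilde W)\le16(R+\delta J).
\end{equation}

\emph{Step 4: the commutator term.} Let
\[
\Xi=\delta^{-1}\Psi(VN-NV)\Psi=\xi_1\xi_0^*-\xi_0\xi_1^*.
\]
For any $K$, factor its polar decomposition as $K=(O|K|^{1/2})|K|^{1/2}$. Then
\[
|\tr(\xi_1\xi_0^*K)|\le\big\|\xi_0^*O|K|^{1/2}\big\|_2\,\big\||K|^{1/2}\xi_1\big\|_2
\le\tfrac12\tr(\xi_0\xi_0^*|K^*|)+\tfrac12\tr(\xi_1\xi_1^*|K|).
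\]
Adding the same bound with $\xi_0$ and $\xi_1$ exchanged gives $|\tr(\Xi K)|\le\Phi(K)/2$. By \eqref{eq:Phi},
\begin{equation}\label{eq:comm}
|\tr(\Xi\tilde WU)-\tr(\Xi U\tilde W)|\le8(R+\delta J).
\end{equation}

\emph{Step 5: extracting the trace.} Let $\chi=UV(\delta^2+V^2)^{-1}$. Then $\|\chi\|\le1/(2\delta)$, so \eqref{eq:LW} gives $|\tr\{\chi\cL(W)\}|\le R/\delta$. On the other hand, with $\phi_j=1-\psi_j^2$,
\[
\tr\{\chi\cL(W)\}=\sum_{j,l}(\phi_ju_j+\phi_lu_l)\,\Omega_{jl}W_{lj}.
\]
Split the coefficient as
\[
\phi_ju_j+\phi_lu_l=\tfrac12(\phi_j+\phi_l)(u_j+u_l)+\tfrac12(\phi_j-\phi_l)(u_j-u_l).
\]
Since $W_{lj}=(1-\bar u_j\bar u_l)Y_{lj}$ and $\phi_j-\phi_l=\delta^{-2}\psi_j^2\psi_l^2(v_j^2-v_l^2)$, we have
\[
(u_j+u_l)\Omega_{jl}W_{lj}=2iN_{jl}Y_{lj},\qquad
(\phi_j-\phi_l)\Omega_{jl}W_{lj}=\delta^{-1}\Xi_{jl}\tilde W_{lj}.
\]
Summing over $j$ and $l$ yields
\[
\tr\{\chi\cL(W)\}=2i\tr(NY)-i\tr(NY\Psi^2)-i\tr(\Psi^2YN)+\frac{\tr(\Xi\tilde WU)-\tr(\Xi U\tilde W)}{2\delta}.
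\]
By \eqref{eq:cut1} and \eqref{eq:comm}, we conclude that $2|\tr(NY)|\le R/\delta+2J+4(R/\delta+J)$. This implies the claim.
\end{proof}

\subsubsection{Proof of the main results}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Weak convergence of probability distributions implies the convergence of their Stieltjes transforms, and of the derivatives, on $\CC^+$. So it is enough to treat a law of the form \eqref{eq:model}, with $\gamma=p/n$. By Section \ref{sec:background}, we may take $|z|=1$, and any bound for $m_\kappa$ that is uniform in $\kappa$ passes to $m$.

As $\cF$ is a contraction that exchanges the blocks, $\|\cF[U]_1\|_2\le\|U_2\|_2=\sqrt n$. Lemma \ref{lem:trace} gives $p|1+zm_\kappa|\le\sqrt{pn}$, which is claim 1. From $zN=-U_1^*-\cF[U]_1$ we also get
\begin{equation}\label{eq:trN}
\tr N\le\sqrt p\,\|N\|_2\le\sqrt p\,(\sqrt p+\sqrt n)\le\sqrt{2pd}.
\end{equation}

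By Lemmas \ref{lem:trace} and \ref{lem:energy}, $p\Re\{z^2m_\kappa'\}=E/2-n\ge(p-n)/2$. This is claim 2.

For claim 3, let $\omega=(p/d)^{1/2}$, so that $\Lambda=\omega^{-4/3}$. If $\eta\ge\omega$, the bound $|m'(z)|\le\eta^{-2}\le\Lambda\eta^{-2/3}$ is enough. Otherwise, choose $\delta=(\eta/\omega)^{1/3}<1$. By \eqref{eq:trN}, $\delta\tr N/\eta\le\sqrt2\,d/\delta^2$.

Lemmas \ref{lem:energy} and \ref{lem:inter} verify the hypotheses of Lemma \ref{lem:key} for the first blocks, with $R=\sqrt{8dE}$ and $R_0=(E/\eta)^{1/2}$. Therefore
\[
|\Theta-n|=|\tr(NY_1)|\le3\big(\sqrt8+2^{1/4}\big)\frac{\sqrt{dE}}\delta.
\]
Moreover $E\le2(|\Theta-n|+d)$. Hence $w=\delta^2|\Theta-n|/d$ satisfies $w^2\le291(w+1)$, which forces $w\le292$. Finally,
\[
|z^2m_\kappa'(z)|=\frac{|\Theta-n|}p\le\frac{292}{\omega^2\delta^2}=292\,\Lambda\,\eta^{-2/3}.\qedhere
\]
\end{proof}

\begin{theorem}{\bf Regularity of the density:}\label{thm:density}
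A limit spectrum with aspect ratio $\gamma\in(0,\infty)$ has a density $f$ on $\RR\setminus\{0\}$. It satisfies $f(x)\le1/(\pi\sqrt\gamma\,|x|)$, and \eqref{eq:holder}, \eqref{eq:smooth} and \eqref{eq:mono} hold.
\end{theorem}

\begin{proof}
Claim 3 of Theorem \ref{thm:main} gives $|m'(x+it)|\le300\Lambda|x|^{-4/3}t^{-2/3}$. This is integrable at $t=0$. Hence $m(x+it)$ converges to a limit $m(x)$ as $t\downarrow0$, locally uniformly in $x\ne0$, and
\[
|m(x)-m(x+i\eta)|\le900\,\Lambda\,|x|^{-4/3}\eta^{1/3}.
\]
By Stieltjes inversion, $f=\Im m/\pi$ is a density on $\RR\setminus\{0\}$, and \eqref{eq:smooth} follows. Claim 1 gives the upper bound on $f$.

For \eqref{eq:holder}, put $h=|x-y|$. Integrate $m'$ along the segments joining $x$, $x+ih$, $y+ih$ and $y$. The three integrals add up to at most $(3+1+3)\cdot300\Lambda|x|^{-4/3}h^{1/3}$ in absolute value, and $2100/\pi<700$.

For \eqref{eq:mono}, define
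\begin{equation}\label{eq:g}
g(s)=m(-1/s),\qquad q(s)=g'(s)+c,\qquad s\in\CC^+.
\end{equation}
With $z=-1/s$ we have $g'(s)=z^2m'(z)$. So claim 2 says that $\Re q\ge0$. Thus $u\mapsto\Re g(u+it)+cu$ is nondecreasing for each $t>0$. Let $t\downarrow0$ and put $u=-1/x$.
\end{proof}

\subsection{Sharpness}

The exponent $1/3$ cannot be improved. For identically distributed samples and a population spectrum with two atoms, the density has a cube-root cusp at the aspect ratio where the two clusters merge \cite{HHN16}.

White noise shows that the dependence on $\gamma$ is also correct. On the support of the standard Marchenko--Pastur density,
\[
\Re m(x)=\frac{1-\gamma-x}{2\gamma x},\qquad|m(x)|^2=\frac1{\gamma x}.
\]
Hence $|1+xm(x)|=\gamma^{-1/2}$ there, and $\Re m(x)-c/x$ is constant. So the constants in claims 1 and 2 of Theorem \ref{thm:main} are the best possible. The same density equals $1/(\pi\sqrt\gamma\,x)$ at $x=1+\gamma$, and vanishes at $y=x+2\sqrt\gamma$. The factor $700\Lambda$ in \eqref{eq:holder} therefore cannot be replaced by anything smaller than $\gamma^{-2/3}/4$. We have not tried to optimize the numerical constants.

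Neither of our two restrictions can simply be dropped. At the origin, the white noise density with $\gamma=1$ is unbounded. If a nonzero mean is allowed, then taking all $B_k=0$ produces laws with atoms at arbitrary positions.

\section{Applications}\label{sec:app}

We apply the bounds to the computation of densities, to their approximation, and to Hermitian random matrix models.

\subsection{Computing the density without its support}\label{sec:alg}

By rescaling the data, computing $f$ outside a fixed neighborhood of zero reduces to computing it on $|x|\ge1$. The variable $s=-1/x$ maps this set into $[-1,1]$. H\"older continuity alone would suggest a grid with about $\varepsilon^{-3}$ points for accuracy $\varepsilon$.

Far fewer are needed, because the function $q$ in \eqref{eq:g} has nonnegative real part. Its real part has a bounded integral on horizontal segments, so it can be large only on a small set. Algorithm \ref{alg} refines the grid on that set. On each final interval, it takes one Euler step from a point of $\CC^+$ down to the real axis.

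\begin{algorithm}[h]
\caption{Adaptive computation of the density on $|x|\ge1$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} aspect ratio $\gamma$; tolerance $\theta\in(0,1/2]$; a routine returning $m(z)$ and $m'(z)$
\State Start with a list containing the interval $[-1,1]$
\While{the list is not empty}
\State Remove an interval $I$, and set $s_I\gets(\text{midpoint of }I)+i|I|$
\State Evaluate $g(s_I)=m(z)$ and $g'(s_I)=z^2m'(z)$ at $z=-1/s_I$
\If{$|I|\,\{\Re g'(s_I)+c\}>\theta$}
\State Add the two halves of $I$ to the list
\Else
\State For $x$ with $-1/x\in I$, set $\hat f(x)\gets\pi^{-1}\Im\{g(s_I)+g'(s_I)(-1/x-s_I)\}$
\EndIf
\EndWhile
\State \textbf{return} $\hat f$
\end{algorithmic}
\end{algorithm}

\begin{theorem}{\bf Correctness and cost of Algorithm \ref{alg}:}\label{thm:alg}
Consider a limit spectrum with aspect ratio $\gamma$, and suppose that the evaluations of $(m,m')$ are exact. There is a constant $C$, depending only on $\gamma$, such that the algorithm makes at most $C\theta^{-1}\log(1/\theta)$ evaluations, and
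\[
\sup_{|x|\ge1}|\hat f(x)-f(x)|\le C\theta\log(1/\theta).
\]
In particular, accuracy $\varepsilon\le1/2$ takes $O_\gamma(\varepsilon^{-1}\log^2(1/\varepsilon))$ evaluations.
\end{theorem}

\begin{proof}
The constant $C$ may change from line to line. For $|\Re s|\le1$ and $0<\Im s\le2$, Theorem \ref{thm:main} gives
\begin{equation}\label{eq:qbounds}
|g(s)|\le C,\qquad|q(s)|\le C(\Im s)^{-2/3}.
\end{equation}
Since $\Re q\ge0$, the Schwarz--Pick lemma gives $|q'(s)|\le\Re q(s)/\Im s$. Integrating this inequality shows that, for an interval $I$ of length $h$, a point $u\in I$ and $0<t\le h$,
\begin{equation}\label{eq:harnack}
\Re q(u+ih)\ge\tfrac12\Re q(s_I),\qquad\Re q(u+it)\le\frac{2h}t\Re q(s_I).
\end{equation}

We first count the evaluations. If $I$ is split, then $\theta<C|I|^{1/3}$ by \eqref{eq:qbounds}. So only $O(\log(1/\theta))$ different lengths occur. By \eqref{eq:harnack}, each split interval of length $h$ contributes at least $\theta/2$ to
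\[
\int_{-1}^1\Re q(u+ih)\,du=\Re\{g(1+ih)-g(-1+ih)\}+2c\le C.
\]
Hence at most $C/\theta$ intervals of each length are split.

Now let $I$ be an interval of length $h$ that is not split, and let $u\in I\setminus\{0\}$. The error of the Euler step is
\[
\mathcal E(s)=g(s)-g(s_I)-g'(s_I)(s-s_I),\qquad\text{with}\quad \mathcal E'(s)=q(s)-q(s_I).
\]
By \eqref{eq:harnack}, $|q'(u+it)|\le2\theta/t^2$ for $t\le h$. Integrating from $s_I$, first horizontally and then vertically, gives $|\mathcal E'(u+ih)|\le\theta/h$ and $|\mathcal E'(u+it)|\le2\theta/t$. We also have $|\mathcal E'(u+it)|\le Ct^{-2/3}$ from \eqref{eq:qbounds}. Integrating once more along the same path,
\[
|\mathcal E(u)|\le\frac\theta2+\int_{\theta^3}^2\frac{2\theta}t\,dt+\int_0^{\theta^3}Ct^{-2/3}\,dt\le C\theta\log(1/\theta).
\]
Since $f(x)-\hat f(x)=\Im\mathcal E(-1/x)/\pi$, the error bound follows. For the last claim, take $\theta$ to be a small multiple of $\varepsilon/\log(1/\varepsilon)$.
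\end{proof}

The theorem counts evaluations only. In practice, one evaluation consists of solving the Dyson equation and then the linear equation \eqref{eq:ode}. Its cost depends on the model, and we do not analyze it here.

\subsection{Approximate models and histograms}

One often replaces a model by a simpler one, for instance by discretizing a population spectrum or a variance profile. One may also replace $F$ by the empirical distribution of observed or simulated eigenvalues. Such approximations are usually justified at the level of distribution functions. The next corollary transfers them to densities.

\begin{corollary}{\bf From distribution functions to densities:}
Let $F$ be a limit spectrum with aspect ratio $\gamma$ and density $f$.
\begin{enumerate}
\item Suppose that limit spectra $F_j$, with aspect ratios $\gamma_j\to\gamma$, converge weakly to $F$. Then their densities converge to $f$ uniformly on $|x|\ge x_0$, for every $x_0>0$.
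\item Let $G$ be any distribution function with $\sup|G-F|\le\Delta$, where $\Delta>0$. For $x>0$ and $h=x(\Delta/\Lambda)^{3/4}$,
\[
\Big|\frac{G(x+h)-G(x)}h-f(x)\Big|\le\frac{702\,\Lambda^{3/4}\Delta^{1/4}}x.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For fixed $\eta>0$, the Stieltjes transforms of the $F_j$ converge at $x+i\eta$, uniformly for bounded $x$. By \eqref{eq:smooth}, the densities converge uniformly on compact subsets of $\RR\setminus\{0\}$. The upper bound in Theorem \ref{thm:density} handles large $|x|$. For the second claim, \eqref{eq:holder} bounds the left side by $2\Delta/h+700\Lambda x^{-4/3}h^{1/3}$.
\end{proof}

\subsection{Hermitian models}\label{sec:herm}

Centered Hermitian random matrices, with a variance profile or with correlated entries, are modeled by matrix-valued semicircular elements. For these, we obtain a bound with no model parameter at all.

\begin{corollary}{\bf Centered semicircular elements:}
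Let $B_1,\dots,B_r$ be Hermitian matrices of any common size. The spectral distribution of $X=\sum_kB_k\otimes s_k$ has an even density $\rho$ on $\RR\setminus\{0\}$, and
\[
|\rho(x)-\rho(y)|\le1700\,x^{-4/3}|x-y|^{1/3},\qquad0<x<y.
\]
The same holds for every probability distribution that is a weak limit of such laws.
\end{corollary}

\begin{proof}
These laws are symmetric. Their images under $x\mapsto x^2$ are limit spectra with $\gamma=1$, by \eqref{eq:model} with $T=I$. So $\rho(x)=xf(x^2)\le1/(\pi x)$ for $x>0$, which settles the case $y>2x$. If $y\le2x$, then $y^2-x^2\le3x(y-x)$, and Theorem \ref{thm:density} gives
\[
|\rho(x)-\rho(y)|\le x|f(x^2)-f(y^2)|+(y-x)f(y^2)\le\Big(700\cdot12^{1/3}+\frac1\pi\Big)x^{-4/3}(y-x)^{1/3}.\qedhere
\]
\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Models with scalar equations}

Silverstein and Choi \cite{SC95} proved that the generalized Marchenko--Pastur density is continuous away from zero, and described its support. Couillet and Hachem \cite{CH14} obtained corresponding results for separable covariances. The closest precedent for a universal constant is the work of Biane \cite{Bia97}. His estimates make the free convolution of any law with a semicircle $1/3$-H\"older, with a constant depending only on the variance of the semicircle. All these arguments rest on equations in one or two scalar unknowns. For noncentral sample covariance matrices, which lie outside our setting, see \cite{HHB26}.

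\subsection{The vector and matrix Dyson equations}

For the vector equation, \cite[Theorem 2.4]{AEK19a} proves $1/3$-H\"older continuity. It assumes an upper bound on the variance profile, uniform primitivity, and a bounded solution. Alt \cite{Alt17} treats Gram matrices with independent entries under related conditions.

For the matrix equation, \cite[Propositions 2.3 and 2.4]{AEK20} assume flatness. They obtain some positive H\"older exponent, and the exponent $1/3$ if the solution is also bounded. Without flatness, Proposition 2.1 of that paper gives a locally bounded density away from zero in the centered case.

Under their assumptions, these works prove more than we do in other directions. They allow a nonzero mean and positive maps $\cS$ that are not completely positive. They control the whole matrix $M$, and they classify the singularities of the density. We control only the scalar Stieltjes transform. In exchange, we need no spectral gap for $\cF$ and no bound on $\|M\|$.

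For a fixed semicircular element with matrix coefficients, the Stieltjes transform is algebraic. Kargin \cite{Kar26} combines this with the bound of \cite{AEK20}, and studies the behavior at the origin. A bounded algebraic function is H\"older continuous with some exponent. That argument does not identify the exponent, and it gives no constant that survives a high-dimensional limit.

\subsection{Sources of the method}

The use of the differentiated fixed-point equation for computing limit spectra is due to Dobriban \cite{Dob15}. The balanced coordinates, the operator $\cF$ and its contractivity come from \cite{AEK19a,AEK19b}.

Identity \eqref{eq:squares} is the usual expansion of squares behind the Kadison--Schwarz inequality. Its averaged form \eqref{eq:averaged} is an elementary, finite-dimensional relative of the representation of KMS-symmetric Markov generators by derivations, due to Vernooij and Wirth \cite{VW23}. The positivity of $N_\delta$ in Lemma \ref{lem:key} is a special case of the positivity of anti-L\"owner matrices \cite{Aud11}. As far as we know, Lemmas \ref{lem:inter} and \ref{lem:key} are new, as are claims 2 and 3 of Theorem \ref{thm:main} in this generality.

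\subsection{Numerical methods}

Convergent fixed-point iterations for the Dyson equation at a point of $\CC^+$ are given in \cite{HRS07,CDS11}, and quantitative error bounds in \cite{HMS23}. Cordero-Grande \cite{CG20} computes densities for mixtures of populations by homotopy continuation. Chhaibi, Daouda and Kahn \cite{CDK22} use continuation with Newton steps for certain free multiplicative convolutions. Methods of this kind supply values of $m$ off the real axis. Our results complement them: for centered models and away from zero, they say where such values are needed and how accurately they determine the density.

\end{document}
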